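# Maximal number of gapped states and frozen TAP solutions for p-spin interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize the number of metastable states of an Ising $p$-spin Hamiltonian in zero field over all couplings whose sum of squares is at most $N/2$, the value in the Gaussian model. For fixed $p\ge3$ and $\gamma>0$, the largest number of configurations in which every spin is held by a local field of at least $\gamma$ is $2^N\exp[-(c_p+o(1))(\gamma^2N\ln N)^{1/(p-1)}]$, with an explicit constant $c_p$. For $p=2$ an exponential factor is always lost. At any fixed positive temperature we obtain the corresponding asymptotics for those solutions of the Thouless–Anderson–Palmer equations whose magnetizations lie within $N^{-a}$ of $\pm1$, where $a>p/2$. Their maximal number is $e^{o(N)}$ for $p=2$ and $2^{N-o(N)}$ for every $p\ge3$. The entropy $\ln2$, which Gaussian couplings approach only as $p\to\infty$, can thus be reached with three-spin interactions.

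## I. Introduction

A standard measure of the roughness of a spin glass landscape is the number $N_s$ of solutions of the Thouless–Anderson–Palmer (TAP) equations [1]. Bray and Moore [2] calculated its average for the Sherrington–Kirkpatrick model, and Rieger [3] extended their saddle point calculation to Gaussian $p$-spin couplings (see also [4]). He found that at low temperature $\alpha(T)=N^{-1}\ln\langle N_s\rangle$ grows with $p$ and tends to $\ln2$ as $p\to\infty$, while the solutions become completely frozen. At $T=0$ the solutions are the configurations stable against single spin flips, and the limit goes back to Gross and Mézard [5]. For finite $p$ these calculations give less than $\ln2$. How much of this loss can be removed by choosing other couplings of the same strength?

Without any requirement on the size of the local fields, the answer for $p=2$ is due to Spink [6]: there are at most $\binom N{\lfloor N/2\rfloor}$ strict local minima, and an antiferromagnet attains this number. With the spin glass normalization, however, its local fields at these minima are of order $N^{-1/2}$, too weak to freeze a spin at positive temperature. One should therefore count *gapped* states, in which every spin is aligned with a field of at least $\gamma$. These have been studied for random couplings [7,8]. In particular, McKenna and Wu [8] computed their annealed number in Gaussian mixed $p$-spin models and showed that they disappear above a critical gap. For arbitrary normalized couplings, a gapped state has extensive energy, so the standard tail bound for polynomials [9, Theorem 9.23] limits their fraction to $\exp[-c(\gamma^2N)^{1/p}]$. We know of no better earlier bound.

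Here we solve the extremal problem to leading order. For fixed $p\ge3$ and $\gamma>0$, in zero field, the largest fraction of gapped states is

$$\exp\left[-(c_p+o(1))(\gamma^2N\ln N)^{1/(p-1)}\right],\qquad c_p=\frac{p-1}{2}\left[\frac{(p-2)!}{(p-1)(p-2)^{p-3}}\right]^{1/(p-1)}.\tag{1}$$

For example, $c_3=1/\sqrt2$. For $p=2$ the fraction is always exponentially small. Both statements have counterparts for strongly frozen TAP solutions at fixed temperature.

The upper bound uses the pinning method of Montanari [10] and of Raghavendra and Tan [11]. We show that a gap forces correlations to survive pinning over a wide range of scales, and that each scale costs entropy. We also reduce a measure by a linear tilt, in the spirit of [12], and use the principle, due to Borell in the Gaussian case [13], that large values of a polynomial come from a shift of its argument.

Section II sets up the problem and derives the entropy inequalities. Section III contains the theorems and the extremal couplings, and Section IV discusses their scope. Two estimates are proved in the appendices.

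## II. Number of gapped states

Write $x_S=\prod_{i\in S}x_i$. The Hamiltonian is $\mathcal H=-f$, where

$$f(x)=\sum_{|S|=p}J_S\,x_S,\qquad \sum_{|S|=p}J_S^2\le \frac N2 .\tag{2}$$

Couplings that satisfy (2) are called *admissible*. The Gaussian couplings of [3], with $J=1$, have variance $p!/(2N^{p-1})$, so their sum of squares is asymptotic to $N/2$. We regard $f$ as a multilinear polynomial on $\mathbb R^N$. The local fields are $h_i=\partial_if$, and the TAP equations of [3] at temperature $T=1/\beta$ are

$$\tanh^{-1}m_i=\beta h_i(m)-g(q)\,m_i,\qquad g(q)=\frac{\beta^2}2p(p-1)(1-q)q^{p-2},\qquad q=\frac1N\sum_im_i^2 .\tag{3}$$

A configuration $x\in\{\pm1\}^N$ is *$\gamma$-gapped* if $x_ih_i(x)\ge\gamma$ for all $i$. Let $\mathcal N_p(N,\gamma)$ be the largest number of such configurations over all admissible couplings.

Throughout, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and scalar product, taken entrywise for matrices and tensors. The uniform measure on $\{\pm1\}^N$ is $P$, with expectation $\mathbb E_0$. For a multilinear polynomial $Q$, possibly vector valued, $\|Q\|=(\mathbb E_0|Q|^2)^{1/2}$ is the Euclidean norm of its coefficients. Shannon entropy is denoted by $H$.

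### Entropy and correlations

Let $x$ have law $\nu$ on $\{\pm1\}^N$, and put

$$\mu=\mathbb Ex,\qquad K=N\ln2-H(x).$$

Independently of $x$, let $R$ contain each site independently with probability $\rho\in(0,1)$. Reveal $R$ and the spins outside $R$. Let $\bar x$ and $\chi$ be the conditional mean and covariance matrix of $x$ given this information. Thus $\bar x_i=x_i$ for $i\notin R$, and $\chi_{ij}=0$ unless $i,j\in R$. Define

$$\Gamma(\rho)=\mathbb E\sum_{i\ne j}\chi_{ij}^2,\qquad v(\rho)=\frac{\mathbb E\operatorname{tr}\chi}{\rho N}.$$

**Lemma 1.** *For every $\nu$:*

*(a)* $\ |\mu|^2+\int_0^1\Gamma(\rho)\,d\rho/\rho\le2K$.

*(b)* $\ \mathbb E\sum_{i\in R}\bar x_i^2\le2K$, *and hence* $v(\rho)\ge1-2K/(\rho N)$.

*(c) The eigenvalues of $\mathbb E\chi$ lie in $[0,\rho/(1-\rho)]$.*

*(d)* $\ H(x)\le N\int_0^1v(\rho)^{1/2}d\rho$.

*Proof.* Write $x|_U$ for the spins in a set $U$, and let $\Phi(\rho)=H(x)-\mathbb E_RH(x|_{R^c})$. This is a polynomial in $\rho$ with $\Phi(0)=0$ and $\Phi(1)=H(x)$. Differentiating the law of $R$ gives

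$$\Phi'(\rho)=\sum_i\mathbb E_R\,H\big(x_i\,\big|\,x|_{R^c\setminus\{i\}}\big),\qquad \Phi''(\rho)=\sum_{i\ne j}\mathbb E_R\,I\big(x_i;x_j\,\big|\,x|_{R^c\setminus\{i,j\}}\big),$$

where $I$ is mutual information. Integration by parts yields $\int_0^1\rho\,\Phi''d\rho=\sum_iH(x_i)-H(x)$. Therefore

$$K=\sum_i\big(\ln2-H(x_i)\big)+\int_0^1\rho\,\Phi''(\rho)\,d\rho .$$

By Pinsker's inequality, a sign with mean $u$ has entropy at most $\ln2-u^2/2$. By the same inequality, two signs with covariance $c$ have mutual information at least $c^2/2$, since their joint law is at $\ell^1$ distance $|c|$ from the product law. A given pair of sites lies in $R$ with probability $\rho^2$, so $\Phi''\ge\Gamma/(2\rho^2)$. This proves (a).

For fixed $R$, subadditivity gives

$$\sum_{i\in R}H\big(x_i\,\big|\,x|_{R^c}\big)\ge H(x)-H(x|_{R^c})\ge|R|\ln2-K.$$

The one-spin entropy bound now gives (b).

For $u\in\mathbb R^N$, the revealed quantity $(1-\rho)^{-1}\sum_{i\notin R}u_ix_i$ estimates $\langle u,x\rangle$ with mean square error $|u|^2\rho/(1-\rho)$. The conditional mean does at least as well, which proves (c).

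Finally, the entropy of a sign is at most the square root of its variance. Hence $\rho\Phi'\le\mathbb E\sum_{i\in R}\chi_{ii}^{1/2}\le\rho Nv^{1/2}$, and (d) follows by integration. ∎

Suppose now that $\nu$ is supported on $\gamma$-gapped states. Then

$$(x_i-\bar x_i)h_i(x)=(1-x_i\bar x_i)\,x_ih_i(x)\ge\gamma(1-x_i\bar x_i).$$

Taking expectations and summing, we get

$$\mathbb E\sum_i(x_i-\bar x_i)h_i(x)\ge\gamma\rho N\,v(\rho).\tag{4}$$

This is the only place where the upper bounds use the gap.

### Correlations forced by the gap

For the rest of this section let $p\ge3$ be fixed, and let $\gamma=\gamma_N>0$ satisfy $\ln\gamma=o(\ln N)$. Put

$$d=p-2,\qquad L=(\gamma^2N\ln N)^{1/(d+1)},\qquad\Lambda=\frac d{d+1}\ln N,\qquad \mathcal I=\Big[\frac{L\ln N}N,\ \frac1{\ln^2N}\Big].$$

Since $L=N^{1/(d+1)+o(1)}$, we have $\int_{\mathcal I}d\rho/\rho=(1+o(1))\Lambda$.

**Lemma 2.** *Consider a sequence of admissible couplings whose sets $\mathcal M$ of $\gamma$-gapped states have size $2^Ne^{-D}$, with $D=O(L)$. There are probability measures $\nu$ on $\mathcal M$ such that $K\le(1+o(1))D$ and, uniformly for $\rho\in\mathcal I$,*

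$$\Gamma(\rho)\ge\frac{(1-o(1))\,\gamma^2N}{|\mu|^{2d}/d!+o(L^d)}.\tag{5}$$

*Proof.* Constants $C$ may depend on $p$ and on the bound for $D/L$, but not on $N$ or $\rho$.

*The measure.* Put $\lambda=L^{-1/2}$ and $Z(\theta)=\mathbb E_0[1_{\mathcal M}e^{\langle\theta,x\rangle}]$. Choose a global maximizer $\theta\in\mathbb R^N$ of

$$\Psi(\theta)=\ln Z(\theta)-\frac{|\theta|^2}{2\lambda},$$

and let $\nu$ have density $1_{\mathcal M}e^{\langle\theta,x\rangle}/Z(\theta)$ with respect to $P$.

Stationarity gives $\theta=\lambda\mu$. The inequality $\Psi(\theta)\ge\Psi(0)$ gives $\ln Z(\theta)\ge-D+\lambda|\mu|^2/2$. Using Lemma 1(a), we obtain

$$K=\langle\theta,\mu\rangle-\ln Z(\theta)\le D+\lambda|\mu|^2/2\le D+\lambda K.$$

Thus $K\le D/(1-\lambda)$ and $|\mu|^2=O(L)$. The measure also satisfies

$$\mathbb E_\nu e^{\langle u,x-\mu\rangle}\le e^{|u|^2/(2\lambda)}\quad(u\in\mathbb R^N),\qquad \mathbb E_0\Big(\frac{d\nu}{dP}\Big)^2\le e^{2D+2|\theta|^2}\le e^{CL}.\tag{6}$$

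The first bound is the inequality $\Psi(\theta+u)\le\Psi(\theta)$. The second follows from $Z(\theta)\ge e^{-D}$ and $\cosh t\le e^{t^2/2}$.

*Reduction to a fixed matrix.* Let $A=(\partial_i\partial_jf)$ be the Hessian. It has zero diagonal and is homogeneous of degree $d$, with $\|A\|^2\le CN$. Let $w$ be $x$ with the coordinates in $R$ replaced by zero. Appendix B proves that, uniformly on $\mathcal I$,

$$\mathbb E\langle A(w),\chi\rangle\ge(1-o(1))\gamma\rho N,\tag{7}$$

$$\mathbb E\sum_{i,j\in R}\big(A_{ij}(w)-A_{ij}(\mu)\big)^2=o(\rho^2NL^d).\tag{8}$$

Let $\bar\chi$ be the off-diagonal part of $\mathbb E\chi$. By (7), (8) and Cauchy–Schwarz,

$$(1-o(1))\gamma\rho N\le\langle A(\mu),\bar\chi\rangle+o(1)\,\rho\,\big(NL^d\,\Gamma(\rho)\big)^{1/2}.\tag{9}$$

An off-diagonal entry of $\chi$ vanishes outside an event of probability $\rho^2$, so $|\bar\chi|\le\rho\,\Gamma^{1/2}$. By Lemma 1(c) and $0\le\mathbb E\chi_{ii}\le\rho$, the operator norm of $\bar\chi$ is at most $2\rho$.

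*The Hessian at the mean.* Choose a unit vector $u$ with $\mu=|\mu|u$, and let $\Pi$ be the projection onto $u^\perp$. Write $A(\mu)=A'+A''$ with $A'=\Pi A(\mu)\Pi$.

The matrix $A''$ has rank at most two, and $|A''|\le|A(\mu)|\le\|A\|\,|\mu|^d$. Since $NL^d=\gamma^2N^2(\ln N)/L$, it follows that

$$|\langle A'',\bar\chi\rangle|\le2\sqrt2\,\rho\,|A''|\le C\rho\,(NL^d)^{1/2}=o(\gamma\rho N).$$

To bound $A'$, let $\mathbf J$ be the symmetric tensor of $p$-th derivatives of $f$. Then $|\mathbf J|^2=p!\,\|f\|^2$ and

$$A(\mu)=\frac{|\mu|^d}{d!}\,\mathbf J(u,\dots,u,\cdot,\cdot).$$

Use an orthonormal basis with first vector $u$. There are $\binom p2$ choices for the positions of two indices different from 1, so

$$|\mathbf J|^2\ge\binom p2\sum_{j,k\ne1}\mathbf J_{1\cdots1jk}^2.$$

Consequently $|A'|^2\le2\|f\|^2|\mu|^{2d}/d!\le N|\mu|^{2d}/d!$. Inequality (9) becomes

$$(1-o(1))\gamma N\le\big(N\,\Gamma(\rho)\big)^{1/2}\Big(\frac{|\mu|^d}{\sqrt{d!}}+o(L^{d/2})\Big).$$

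Squaring and using $|\mu|^2=O(L)$ gives (5). ∎

## III. Results

### Two-spin interactions

**Theorem 1.** *Let $\kappa(\gamma)>0$ be the unique solution of $2\kappa=\gamma^2[\ln(1/2\kappa)-2]$. For all $N\ge2$ and $\gamma>0$,*

$$\mathcal N_2(N,\gamma)\le\min\big\{2^Ne^{-\kappa(\gamma)N},\ e^{2N/\sqrt\gamma}\big\}.$$

*The lower and upper limits of $\ln2-N^{-1}\ln\mathcal N_2(N,\gamma)$ as $N\to\infty$ are both asymptotic to $\gamma^2\ln(1/\gamma)$ as $\gamma\to0$.*

*Proof.* We may assume that gapped states exist. Let $\nu$ be uniform on them. Neighbouring configurations cannot both be gapped, so $K>0$. The left side of (4) equals $\mathbb E\sum_{i\ne j}J_{ij}\chi_{ij}$, which is at most $\rho(N\Gamma)^{1/2}$ by Cauchy–Schwarz. Hence $\Gamma\ge\gamma^2Nv^2$. With $t=2K/N$, Lemma 1(a) gives

$$t\ge\gamma^2\int_0^1v(\rho)^2\,\frac{d\rho}\rho.\tag{10}$$

If $t<1$, Lemma 1(b) bounds the integral below by

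$$\int_t^1\Big(1-\frac t\rho\Big)^2\frac{d\rho}\rho\ge\ln\frac1t-2.$$

For $t\ge1$ this lower bound is trivial. Thus $t\ge2\kappa(\gamma)$, which is the first estimate. Since $t\le2\ln2$, Lemma 1(d), Hölder's inequality and (10) give

$$H(x)\le N\Big(\frac{2\ln2}{\gamma^2}\Big)^{1/4}\le\frac{2N}{\sqrt\gamma},$$

which is the second.

The defining equation shows that $\kappa(\gamma)\sim\gamma^2\ln(1/\gamma)$. For the matching example let $\gamma\le1/2$, and let $b$ be the largest even integer not exceeding $\gamma^{-2}$. Divide the spins into blocks of size $b$, leaving between $2$ and $b+1$ spins over. Give each pair within a block the coupling $-\gamma$, and join the remaining spins in a chain with couplings $\gamma$. These couplings are admissible.

A configuration is $\gamma$-gapped if all block sums vanish and the chain is aligned. The upper limit in the theorem is therefore at most $b^{-1}\ln[2^b/\binom b{b/2}]$, which is asymptotic to $\gamma^2\ln(1/\gamma)$. ∎

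### Three or more spins

**Theorem 2.** *Fix $p\ge3$ and let $\gamma=\gamma_N>0$ satisfy $\ln\gamma=o(\ln N)$. With $c_p$ as in (1),*

$$\mathcal N_p(N,\gamma)=2^N\exp\left[-(c_p+o(1))(\gamma^2N\ln N)^{1/(p-1)}\right].$$

*Proof of the upper bound.* We must show that $D\ge(c_p-o(1))L$, so we may assume $D\le c_pL$. Take $\nu$ from Lemma 2 and write $|\mu|^2=tL$, where $t=O(1)$. Insert (5) into Lemma 1(a), and use $\gamma^2N\Lambda=\frac d{d+1}L^{d+1}$. This gives

$$\frac{2D}L\ge(1-o(1))\Big[t+\frac{d\cdot d!}{(d+1)\,(t^d+o(1))}\Big].$$

The left side is bounded, so $t$ stays away from zero. By the arithmetic–geometric mean inequality,

$$t+\frac{d\cdot d!}{(d+1)\,t^d}\ge(d+1)\Big[\frac{d!}{(d+1)\,d^{\,d-1}}\Big]^{1/(d+1)}=2c_p .$$

*Proof of the lower bound.* Fix $\delta>0$ and set

$$r_0=\Big[\frac{d!\,\gamma^2N}{(d\Lambda)^d}\Big]^{1/(d+1)},\qquad r=\lceil(1+\delta)r_0\rceil .$$

Let $b$ be the largest even integer with $n=rb\le N-p$. Take disjoint blocks $B_1,\dots,B_r$ of size $b$, with union $B$. There remain $\ell=N-n$ spins, where $p\le\ell<p+2r$. Note that $r=N^{1/(d+1)+o(1)}$ and $\ln b\sim\Lambda$.

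Let $s$ be an even integer nearest to $(db\Lambda)^{1/2}$. Let $\mathcal M$ consist of the configurations with sum $s$ in every block and all remaining spins equal to $+1$. Stirling's formula gives

$$2^{-b}\binom b{(b+s)/2}\sim\Big(\frac2{\pi b}\Big)^{1/2}e^{-s^2/2b}=e^{-(1+o(1))(d+1)\Lambda/2}.$$

Since $(d+1)r_0\Lambda/2=c_pL$ and $\ell=o(L)$, we have

$$|\mathcal M|=2^N\exp[-(1+\delta+o(1))c_pL].\tag{11}$$

It remains to find admissible couplings for which all of $\mathcal M$ is gapped.

Write $e_j(U)$ for the $j$-th elementary symmetric polynomial in the spins of $U$, with $e_{-1}=0$. On spin configurations,

$$(j+1)e_{j+1}=e_1e_j-(|U|-j+1)e_{j-1}.$$

On $\mathcal M$ the total spin of $B$ is $X=rs$, and $X^2\sim nrd\Lambda$ is much larger than $n$. For fixed $j\ge0$ the recurrence therefore gives

$$e_j(U)\sim X^j/j!\qquad\text{whenever }U\subset B\text{ and }e_1(U)\sim X.\tag{12}$$

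We combine two homogeneous multilinear polynomials of degree $p$:

$$F=\sum_{k=1}^re_2(B_k)\,e_d(B\setminus B_k),\qquad G=e_p(B).$$

Take $x\in\mathcal M$ and two sites $i,j$ in one block $B_k$, with $x_i=1$ and $x_j=-1$. Every site of $B$ belongs to such a pair, because $s<b$. Since $F$ is symmetric in $x_i$ and $x_j$, we can write

$$F=F_0+(x_i+x_j)F_1+x_ix_jF_2,$$

where $F_0,F_1,F_2$ involve neither spin. We decompose $G$ in the same way. With $B'=B\setminus\{i,j\}$, the values at $x$ are

$$G_1=e_{d+1}(B'),\qquad G_2=e_d(B'),$$

$$F_1=s\,e_d(B\setminus B_k)+\frac{s^2-b}2\sum_{l\ne k}e_{d-1}(B'\setminus B_l),$$

$$F_2=e_d(B\setminus B_k)+\frac{s^2-b}2\sum_{l\ne k}e_{d-2}(B'\setminus B_l).$$

These four numbers do not depend on the choice of $x$, $k$, $i$ or $j$. By (12),

$$F_1=O(X^{d+1}/r),\qquad G_1\sim\frac{X^{d+1}}{(d+1)!},\qquad F_2\sim G_2\sim\frac{X^d}{d!}.$$

Put $\tau=F_1/G_1=O(1/r)$ and define

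$$f_B=-\gamma\,\frac{F-\tau G}{F_2-\tau G_2}.$$

The choice of $\tau$ cancels the coefficient of $x_i+x_j$ at $x$. Hence $\partial_if_B=-\gamma x_j=\gamma$ and $\partial_jf_B=-\gamma x_i=-\gamma$. Every spin of $B$ is thus aligned with a field of size exactly $\gamma$.

We now check the normalization. Each summand of $F$ consists of at most $n^p/(2r^2d!)$ monomials with coefficient one. Two different summands share at most $n^p/r^4$ monomials. Therefore

$$\|F\|^2\le\frac{n^p}{2r\,d!}+\frac{n^p}{r^2},\qquad \|\tau G\|^2=O\Big(\frac{n^p}{r^2}\Big).$$

Using $X^2\sim nrd\Lambda$ and the definition of $r$, we obtain

$$\|f_B\|^2\le(1+o(1))\frac{\gamma^2d!\,n^p}{2rX^{2d}}\le(1+o(1))\frac N2(1+\delta)^{-(d+1)}.$$

Finally, cover the remaining $\ell$ sites by at most $\ell$ distinct $p$-element subsets of those sites, and give each subset the coupling $\gamma$. These spins then have fields of at least $\gamma$ on $\mathcal M$. The sum of squares grows by at most $\gamma^2\ell=o(N)$, so the couplings are admissible for large $N$. Since $\delta$ is arbitrary, (11) completes the proof. ∎

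### Positive temperature

Call a solution of (3) *$a$-frozen* if $1-|m_i|\le N^{-a}$ for every $i$.

**Theorem 3.** *Fix $p\ge2$, $T>0$ and $a>p/2$. The largest number of $a$-frozen solutions of (3) over admissible couplings is at most $e^{o(N)}$ if $p=2$. If $p\ge3$ it equals*

$$2^N\exp\left[-(c_p+o(1))\left(\tfrac14a^2T^2N\ln^3N\right)^{1/(p-1)}\right].$$

*For large $N$, every $a$-frozen solution is a strict local minimum of the TAP free energy.*

*Proof.* Let $\phi_i(m)$ be the right side of the first equation in (3). By (2) and Cauchy–Schwarz, $\sum_{S\ni i}|J_S|\le N^{p/2}$. It follows that

$$\sum_j|\partial_j\phi_i|\le CN^{p/2}\quad\text{on }[-1,1]^N,$$

with $C$ depending only on $p$ and $T$.

For a configuration $x$, consider the box $1-N^{-a}\le x_im_i\le1$, $i=1,\dots,N$. Since $g(1)=0$ and $a>p/2$, we have $\phi_i(m)=\beta h_i(x)+o(1)$ uniformly on this box. Put $\gamma_N=\frac12aT\ln N$. Then

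$$\tanh^{-1}(1-N^{-a})=\beta\gamma_N+\tfrac12\ln2+o(1).$$

For large $N$, the signs of an $a$-frozen solution therefore form a $\gamma_N$-gapped configuration. Conversely, if $x$ is $(\gamma_N+T)$-gapped, then $m\mapsto(\tanh\phi_i(m))_i$ maps its box into itself. Brouwer's theorem provides an $a$-frozen solution in that box.

Up to a positive factor, the Hessian of the TAP free energy is the symmetric matrix

$$\frac{\delta_{ij}}{1-m_i^2}-\partial_j\phi_i(m).$$

On the part of the box inside $(-1,1)^N$ we have $(1-m_i^2)^{-1}\ge N^a/2$, so this matrix is positive definite by diagonal dominance. Each box thus contains at most one solution, and that solution is a strict local minimum.

The maximal number of $a$-frozen solutions hence lies between $\mathcal N_p(N,\gamma_N+T)$ and $\mathcal N_p(N,\gamma_N)$. Theorems 1 and 2 finish the proof. ∎

For $p\ge3$ we may also take $\gamma=\ln^2N$ in Theorem 2. This gives a single sequence of admissible couplings with $2^{N-o(N)}$ locally stable TAP solutions, all with $q\to1$, at every fixed positive temperature.

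## IV. Discussion

The extremal problem separates $p=2$ from $p\ge3$, and the construction shows why. Antiferromagnetic blocks lose little entropy when they are large, but large blocks with a fixed gap need more coupling strength than (2) allows. For $p\ge3$ the other $p-2$ spins of each interaction supply the missing strength through a small collective magnetization. At the optimum this magnetization accounts for the fraction $(p-2)/(p-1)$ of the lost entropy, and fixing the block sums accounts for the rest. These are the two terms of Lemma 1(a), and Lemma 2 shows that no other choice of couplings does better to leading order.

The freezing condition in Theorem 3 cannot simply be dropped. To see this, fix $p\ge3$ and $T>0$. Take a set $U$ of $n_0\sim N^{1/2}$ sites, and divide the others into blocks $B_k$ of equal size $b\sim N^{1/4}$, with $b$ divisible by three. Put

$$f=-J'e_d(U)\sum_ke_2(B_k)+J''e_p(U).$$

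Consider all $m$ that equal $1/2$ on $U$ and take the values $-1/2,0,1/2$ equally often in each block. There are $3^{N-o(N)}$ such points, and they have the same $q$.

On the blocks, $h_i(m)=J'\binom{n_0}d2^{-d}m_i$, so one value $J'=O(n_0^{-d})$ solves all block equations. The equations on $U$ are identical for all these points and are solved by one value $J''=O(Nn_0^{-p})$. Then

$$\|f\|^2=O(Nb\,n_0^{-d}+N^2n_0^{-p})=o(N).$$

Admissible couplings can therefore have $3^{N-o(N)}$ solutions that are not frozen.

We have not determined the maximal number of all solutions, nor the smallest exponent $a$ for which Theorem 3 holds. Equation (3) has been used with the Onsager term of the Gaussian model, although the extremal couplings are far from typical Gaussian samples. On the solutions counted in Theorem 3 that term tends to zero. We make no claim that these solutions carry equilibrium weight.

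## Appendix A

Here we estimate polynomials under the measure $\nu$ of Lemma 2, using only (6) and $|\mu|^2=O(L)$.

Bonami's inequality [9, Theorem 9.21] states that a real polynomial $Q$ of degree at most $k$ satisfies

$$\|Q\|_{L^t(P)}\le(t-1)^{k/2}\|Q\|\qquad(t\ge2).$$

By Minkowski's inequality the same holds when $Q$ takes values in a Euclidean space.

Let $Y\ge0$ be a function of $x$ and possibly of further independent random variables. Suppose that $\|Y\|_{L^t(P)}\le Mt^{k/2}$ for all $t\ge2$. By (6) and Cauchy–Schwarz, $\mathbb E_\nu Y^L\le e^{CL}(\mathbb E_0Y^{2L})^{1/2}$. Hence, for each fixed $s$,

$$\|Y\|_{L^s(\nu)}\le CML^{k/2}.\tag{A1}$$

In particular, (A1) applies to $Y=|Q(x)|$ with $M=\|Q\|$.

We claim that every vector-valued homogeneous multilinear polynomial $Q$ of degree $k\le p$ satisfies, for each fixed $s\ge2$,

$$\|Q(x)-Q(\mu)\|_{L^s(\nu)}\le C_sL^{k/2-1/4}\|Q\|.\tag{A2}$$

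We use induction on $k$, for all $s$ at once. The case $k=0$ is trivial. For $k\ge1$ let $\varepsilon_i$ be uniform signs, independent of each other and of $x$, and put

$$y_i=(1+\varepsilon_i)x_i,\qquad z_i=(1-\varepsilon_i)x_i,\qquad u_i=\partial_iQ(y)-\partial_iQ(\mu).$$

The polynomial $\partial_iQ$ does not involve the $i$-th variable. Multilinearity and Euler's identity therefore give

$$k\big(Q(x)-Q(\mu)\big)=\mathbb E_\varepsilon\sum_iz_iu_i+\sum_i(x_i-\mu_i)\,\partial_iQ(\mu).\tag{A3}$$

Apply the first bound in (6) to each component of the last sum. Its $L^s(\nu)$ norm is at most

$$C_s\lambda^{-1/2}|\nabla Q(\mu)|\le C_sL^{1/4}L^{(k-1)/2}\|Q\|,$$

as required.

For the first term of (A3), let $|u|^2=\sum_i|u_i|^2$. Then

$$|u|\le|\nabla Q(y)-\nabla Q(x)|+|\nabla Q(x)-\nabla Q(\mu)|.$$

By induction, the second summand has $L^{2s}(\nu)$ norm at most $C_sL^{(k-1)/2-1/4}\|Q\|$. The first summand vanishes if $k=1$. Otherwise write $\partial_S=\prod_{i\in S}\partial_i$ and expand

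$$\nabla Q(y)-\nabla Q(x)=\sum_{S\ne\emptyset}\varepsilon_Sx_S\,\partial_S\nabla Q(x).$$

For fixed $x$, Bonami's inequality in $\varepsilon$ bounds its $L^{2s}$ norm by $C_s(\sum_{S\ne\emptyset}|\partial_S\nabla Q(x)|^2)^{1/2}$. This square root is the length of a vector-valued polynomial of degree at most $k-2$ and norm at most $C\|Q\|$. By (A1) it contributes at most $C_sL^{(k-2)/2}\|Q\|$. Altogether, with norms now including the average over $\varepsilon$,

$$\|u\|_{L^{2s}(\nu)}\le C_sL^{(k-1)/2-1/4}\|Q\|.$$

Put $Y=|\sum_iz_iu_i|/|u|$, with $Y=0$ if $u=0$. Under $P$, given $\varepsilon$ and $y$, the $u_i$ are fixed and the nonzero $z_i$ are independent and uniform on $\{\pm2\}$. Thus $\|Y\|_{L^t(P)}\le2\sqrt t$, and (A1) gives $\|Y\|_{L^{2s}(\nu)}\le CL^{1/2}$.

By Jensen's inequality and Cauchy–Schwarz, the first term of (A3) has $L^s(\nu)$ norm at most

$$\|Y\|_{L^{2s}(\nu)}\|u\|_{L^{2s}(\nu)}\le C_sL^{k/2-1/4}\|Q\|.$$

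This proves (A2).

## Appendix B

Here we prove (7) and (8). Put $\eta_j=1_{\{j\in R\}}-\rho$. The products $\eta_S$ are orthogonal and independent of $x$, with $\mathbb E\eta_S^2\le\rho^{|S|}$. If $Q$ is homogeneous and multilinear of degree $k$, expansion about $(1-\rho+t\rho)x$ gives

$$Q\big(w+t(x-w)\big)=\sum_{|S|\le k}(1-\rho+t\rho)^{k-|S|}(t-1)^{|S|}\,\eta_Sx_S\,\partial_SQ(x).\tag{B1}$$

Take $Q=h_i$. From the value at $t=1$ subtract the value and the first derivative at $t=0$. The result is

$$h_i(x)-h_i(w)-\sum_{j\in R}A_{ij}(w)x_j=\omega_0h_i(x)+\zeta_i,\qquad \zeta_i=\sum_{1\le|S|\le p-1}\omega_{|S|}\,\eta_Sx_S\,\partial_Sh_i(x).\tag{B2}$$

The coefficients $\omega_j$ are polynomials in $\rho$ that depend only on $p$, so they are bounded. At $\rho=0$ the factors in (B1) with $|S|\le1$ are affine in $t$. Hence $\omega_0$ and $\omega_1$ are $O(\rho)$.

For fixed $x$, the variable $\zeta_i$ has mean zero and does not involve $\eta_i$. Therefore $\mathbb E\sum_{i\in R}x_i\zeta_i=0$. The vector $(\partial_Sh_i)_{i,\,S\neq\emptyset}$ has degree at most $d$ and squared norm at most $CN$. Orthogonality and (A1) give

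$$\mathbb E\sum_{i\in R}\zeta_i^2\le\rho\sum_i\sum_{S\ne\emptyset}\omega_{|S|}^2\,\rho^{|S|}\,\mathbb E_\nu\big(\partial_Sh_i(x)\big)^2\le C\rho^3NL^d.$$

Together with Lemma 1(b), this yields

$$\Big|\mathbb E\sum_i(x_i-\bar x_i)\zeta_i\Big|=\Big|\mathbb E\sum_{i\in R}\bar x_i\zeta_i\Big|\le C\big(\rho^3NL^{d+1}\big)^{1/2}=C\gamma\rho N\,(\rho\ln N)^{1/2}.$$

On $\mathcal I$ the right side is $o(\gamma\rho N)$.

Now multiply (B2) by $x_i-\bar x_i$, sum over $i$ and take expectations. The vector $w$ is part of the revealed information, so $h_i(w)$ drops out and

$$(1-\omega_0)\,\mathbb E\sum_i(x_i-\bar x_i)h_i(x)=\mathbb E\langle A(w),\chi\rangle+o(\gamma\rho N).$$

On $\mathcal I$, Lemma 1(b) gives $v(\rho)\ge1-C/\ln N$. Inequality (4) now proves (7).

For (8), the entry $A_{ij}(w)$ does not depend on whether $i$ or $j$ lies in $R$. The left side of (8) therefore equals $\rho^2\,\mathbb E|A(w)-A(\mu)|^2$. Formula (B1) with $Q=A$ and $t=0$, together with (A1), gives

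$$\mathbb E|A(w)-A(x)|^2\le C\rho NL^d.$$

By (A2), $\mathbb E|A(x)-A(\mu)|^2\le CNL^{d-1/2}$. Both bounds are $o(NL^d)$ uniformly on $\mathcal I$, which proves (8).
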